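\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\newcommand{\OPT}{\textsf{OPT}}
\newcommand{\SDP}{\textsf{SDP}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Inf}{Inf}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\title{Tight Additive Guarantees for Modularity Maximization\\ in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kawase, Matsui, and Miyauchi showed how to find a partition of modularity at least $\OPT-0.42084\,q$, where $q<1$ is the sum of the positive entries of the modularity matrix. Garc\'ia-Soriano and Miyauchi recently lowered the constant to $0.3790$. Both algorithms solve a semidefinite program with quadratically many constraints.

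We give an algorithm that runs in $O(m\log n+n\log^4 n)$ time and attains, up to an arbitrarily small loss, the best possible guarantee of this type at every value of $\OPT/q$. Its worst-case constant is a Gaussian quantity $\alpha^*<0.3790$, and its error is considerably smaller away from the worst case. For example, on graphs of maximum degree $o(m)$ with $\OPT=0.4$, the guaranteed modularity rises from $0.021$ to $0.127$. Under the Unique Games Conjecture, no polynomial-time algorithm for weighted graphs improves the guarantee by a constant multiple of $q$. Unconditionally, $\alpha^*$ is exactly the additive integrality gap of the standard relaxation on unweighted graphs. Finally, we reduce the additive error for the maximum modularity cut problem from $0.16598$ to $0.123$.
\end{abstract}

\section{Introduction}
A common way to detect communities in a graph is to maximize the \textit{modularity} of Newman and Girvan~\cite{NG}. For a graph $G=(V,E)$ with $n$ vertices and $m$ edges, the modularity of a partition $\mathcal C$ of $V$ is
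\[
Q(\mathcal C)=\sum_{C\in\mathcal C}\left(\frac{m_C}{m}-\Big(\frac{D_C}{2m}\Big)^2\right),
\]
where $m_C$ counts the edges inside $C$ and $D_C$ is the total degree of $C$. The maximum, denoted by $\OPT$, is NP-hard to compute~\cite{Br} and even to approximate within any constant factor~\cite{DLT}. Work on general graphs has therefore concentrated on additive error.

Dinh, Li, and Thai~\cite{DLT} obtained error $0.4672$ by rounding a semidefinite program (SDP) with random hyperplanes. Kawase, Matsui, and Miyauchi~\cite{KMM} proved the bound $\E[Q]\ge\OPT-0.42084\,q$, where $q<1$ is the positive mass of the modularity matrix, and a better bound when $\OPT$ is close to $1$. The best known error, $0.3790$, is due to Garc\'ia-Soriano and Miyauchi~\cite{GM}, who round the same SDP by the Frieze--Jerrum scheme with seven labels. They also showed that their analysis cannot go below $0.3785$ for a broad family of Frieze--Jerrum and hyperplane roundings.

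These results leave open what the best guarantee is. An error of $0.379$ says little when $\OPT$ is moderate, and an SDP with $\Theta(n^2)$ constraints is too large for the networks on which modularity is used.

\subsection{Our Contribution}
We prove three results.
\begin{enumerate}
\item We give a near-linear-time algorithm whose guarantee is a function $\Psi$ of the normalized optimum. It implies the guarantees of \cite{KMM,GM} and is stronger for moderate $\OPT$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:explicit}).
\item We prove a matching hardness result and determine the additive integrality gap of the SDP (Theorems~\ref{thm:hard} and~\ref{thm:gap}).
\item We give a polynomial-time $0.123$-additive approximation algorithm for the maximum modularity cut problem (Theorem~\ref{thm:cut}).
\end{enumerate}

\paragraph{First result.}
Let $H=\sum_i(d_i/2m)^2$, where $d_i$ is the degree of $i$. For each fixed $\eps>0$, our algorithm runs in $O(m\log n+n\log^4n)$ time and achieves
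\[
\E[Q]\ \ge\ q\,\Psi(\OPT/q,\,H/q)-\eps q\ \ge\ \OPT-(\alpha^*+\eps)q .
\]
The function $\Psi$ and the constant $\alpha^*<0.3790$ are defined in Section~\ref{sec:prelim}. To our knowledge, no near-linear-time algorithm with a nontrivial additive guarantee on all graphs has been given before. Explicit estimates of $\Psi$ yield the following values as $H\to0$, which holds whenever the maximum degree is $o(m)$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$\OPT$ & 0.2 & 0.3 & 0.4 & 0.5 & 0.6\\
\midrule
Guarantee of \cite{KMM} & 0 & 0 & 0 & 0.079 & 0.179\\
Guarantee of \cite{GM} & 0 & 0 & 0.021 & 0.121 & 0.221\\
Corollary~\ref{cor:explicit} & 0.040 & 0.081 & 0.127 & 0.182 & 0.239\\
\bottomrule
\end{tabular}
\end{center}

The gains over \cite{GM} are in the running time, the dependence on $\OPT$, and tightness. We do \emph{not} show that $\alpha^*$ is smaller than the exact worst-case constant of the seven-label rounding, and the two may be equal.

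\paragraph{Second result.}
Under the Unique Games Conjecture, $\Psi$ cannot be improved at any point on weighted graphs. In particular, $\alpha^*$ is the infimum of the constants that can replace $0.42084$ in the weighted form of the theorem of \cite{KMM}. The hard instances have small $q$, so this statement concerns the error relative to $q$. For the absolute error on simple unweighted graphs, we show that $\alpha^*$ is the integrality gap of the SDP. In both senses, the only way to lower the constant of \cite{GM} is to find a better partition of Gaussian space.

\paragraph{Third result.}
In the maximum modularity cut problem, the partition must have at most two parts. The best error we know of is $0.16598$~\cite{KMM}. We use the fact that the null model is a product measure. After conditioning a stronger relaxation, this part of the objective can be rounded almost without loss.

\subsection{Related Work}
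\paragraph{Rounding.}
We follow \cite{KMM} in bounding the positive entries by Jensen's inequality and the negative entries by a chord. Power series for collision probabilities are used in \cite{FJ,GM}. Randomizing the label of each vertex goes back to Zwick~\cite{Zw} and Feige and Langberg~\cite{FL}. Our cut algorithm is the rounding of Raghavendra and Tan~\cite{RT}, and our contribution there is its additive analysis for modularity.

\paragraph{Optimal guarantees.}
O'Donnell and Wu~\cite{OW} found the approximation curve of Max Cut. Raghavendra~\cite{Ra} and Raghavendra and Steurer~\cite{RS} showed that integrality gaps govern all constraint satisfaction problems. We identify the curve for modularity matrices as a minimax problem. The reduction follows \cite{KKMO,MOO,IM}. The gap instance is in the spirit of \cite{FS} and uses a symmetrization from \cite{RST}. A Gaussian gap instance for \textsc{MaxAgree} appears in \cite{GM}.

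\paragraph{Fast algorithms.}
Our solver uses the method of Arora and Kale~\cite{AK}. Near-linear-time solvers of this kind were given for constraint satisfaction by Steurer~\cite{St} and, with sparsification, for \textsc{MaxAgree} by Ahn et al.~\cite{Ahn}.

\subsection{Preliminaries}\label{sec:prelim}
Graphs may have nonnegative edge weights, and have no loops or isolated vertices. Running times count arithmetic operations and draws of uniform or Gaussian variables. Let $A$ be the adjacency matrix, and put
\[
d_i=\sum_jA_{ij},\qquad \pi_i=\frac{d_i}{\sum_l d_l},\qquad q_{ij}=\frac{A_{ij}}{\sum_l d_l}-\pi_i\pi_j .
\]
Then $Q(\mathcal C)=\sum_{i,j}q_{ij}\delta_{ij}$, where $\delta_{ij}$ indicates that $i$ and $j$ share a part. The entries $q_{ij}$ sum to zero. Define
\[
q=\sum_{q_{ij}>0}q_{ij},\qquad H=\sum_i\pi_i^2,\qquad h=H/q,\qquad c=\OPT/q .
\]
The diagonal entries sum to $-H$. Hence $0<h\le1$, $0\le c\le1-h$, and $|Q|\le q<1$. We write $\SDP$ for the maximum of $\sum_{i,j} q_{ij}x_{ij}$ over positive semidefinite matrices $X$ with unit diagonal and nonnegative entries. We also write $x^\pm=\max\{\pm x,0\}$, and $\Phi$ for the standard normal distribution function.

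A \textit{rule} is a measurable map $F:\mathbb R^d\to\Delta_k$, where $d$ and $k$ are arbitrary and $\Delta_k$ is the simplex of distributions on $k$ labels. Let $g,g'$ be standard Gaussian vectors in $\mathbb R^d$ with cross-covariance $xI$. The Hermite expansion of $F$ gives
\begin{equation}\label{eq:series}
f_F(x):=\E\langle F(g),F(g')\rangle=\sum_{t\ge0}a_tx^t,\qquad a_t\ge0,\quad\sum_ta_t\le1 .
\end{equation}
On the set $\mathcal T=\{(\rho,z,h)\in[0,1]^3:z+h\le1\}$, define
\[
L_F(\rho,z,h)=f_F(\rho)-zf_F(1)-(1-h-z)f_F(0)-h,\qquad \Lambda=\sup_FL_F .
\]
For $c,h\ge0$ with $c+h\le1$, our guarantee is
\[
\Psi(c,h)=\min\{\Lambda(\rho,z,h):(\rho,z,h)\in\mathcal T,\ \rho-z-h\ge c\}.
\]
Finally, let
\[
M(\rho)=\Lambda(\rho,0,0)=\sup_F\big(f_F(\rho)-f_F(0)\big),\qquad \alpha^*=\max_{0\le\rho\le1}\big(\rho-M(\rho)\big).
\]
The minimum and the maximum are attained by Lemma~\ref{lem:cont} below.

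The Frieze--Jerrum rule returns the index of the largest of $k$ coordinates. We denote its function $f_F$ by $P_k$. The following two facts are used only for numerical estimates.

\begin{fact}[\cite{GW,KPW}]\label{fact:three}
$P_3(x)=\frac13+\psi(x)$, where $\psi(x)=\frac{3}{4\pi^2}\big(\arccos^2(-x)-\arccos^2(x/2)\big)$.
\end{fact}

\begin{fact}[\cite{GM}]\label{fact:seven}
$\rho-P_7(\rho)+\frac17<0.3790$ for all $\rho\in[0,1]$.
\end{fact}

Fact~\ref{fact:seven} is the computer-certified inequality behind Theorem~4.16 of \cite{GM}. It is strict because the certificate discards the tail of the series \eqref{eq:series}, and that tail is positive for $\rho>0$. It follows that $\alpha^*<0.3790$.

\subsection{Paper Organization}
Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:analysis} proves its guarantee. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:cut} treats the maximum modularity cut problem, and Section~\ref{sec:concl} lists open questions.

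\section{Algorithm}\label{sec:alg}
Fix $\eps\in(0,1/2]$. Constants hidden in running times, sample sizes, and dimensions may depend on $\eps$. We first show that finitely many rules suffice.

\begin{lemma}\label{lem:cont}
The functions $\Lambda$ and $\Psi$ are continuous. There is a finite set $\mathcal F$ of rules, depending only on $\eps$ and each computable in constant time, such that $\max_{F\in\mathcal F}L_F\ge\Lambda-\eps$ on $\mathcal T$.
\end{lemma}
\begin{proof}
Every $L_F$ is $1$-Lipschitz in $z$ and in $h$. By \eqref{eq:series}, $0\le f_F'(\rho)\le1/(1-\rho)$ on $[0,1)$, so $\Lambda$ is continuous where $\rho<1$. As a function of $\rho$, it is nondecreasing and is a supremum of continuous functions. Hence it is also continuous at $\rho=1$.

Suppose that $(\rho,z)\in[0,1]^2$ satisfies $\rho-z\ge c+h-\gamma$. By raising $\rho$ toward $1$ and lowering $z$ toward $0$, by at most $\gamma$ in total, we reach a point with $\rho-z\ge c+h$. This point satisfies $z+h\le1$, so it is feasible for $\Psi(c,h)$. The continuity of $\Psi$ now follows from the uniform continuity of $\Lambda$.

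Rules that are rational step functions on finitely many boxes are dense in $L^2$, and $|f_F-f_{F'}|\le2\|F-F'\|_2$. Thus the open sets $\{L_F>\Lambda-\eps\}$ of such rules cover the compact set $\mathcal T$. Take a finite subcover.
\end{proof}

Next we sparsify the modularity matrix. Draw $N$ pairs $e=(i,j)$ independently with probability proportional to $q_{ij}^+$, and give each the sign $\sigma_e=1$ and the weight $w_e=1/N$. If $h<1$, also draw $N$ pairs with $i\ne j$ with probability proportional to $q_{ij}^-$, and give each the sign $\sigma_e=-1$ and the weight $w_e=(1-h)/N$. Then
\[
\widehat Q(\mathcal C)=\sum_e\sigma_ew_e\delta_e-h
\]
is an unbiased estimate of $Q(\mathcal C)/q$. There are at most $n^n$ partitions. By Hoeffding's inequality, some $N=O(n\log n)$ ensures that, with probability at least $1-\eps$,
\begin{equation}\label{eq:sample}
|\widehat Q(\mathcal C)-Q(\mathcal C)/q|\le\eps\quad\text{for all }\mathcal C.
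\end{equation}
The sampling takes $O((m+N)\log n)$ time. Indeed, the entries on edges can be listed. The other off-diagonal entries of row $i$ equal $-\pi_i\pi_j$, and their indices $j$ form intervals delimited by $i$ and its neighbors. There are $O(m)$ such intervals in total. Prefix sums of $\pi$ give their masses, and binary search samples from them.

We replace the nonnegativity constraints of the SDP by a penalty on the sampled pairs:
\[
\val(X)=\sum_ew_e\big(\sigma_ex_e-x_e^-/\eps\big).
\]
The next lemma is proved in Appendix~\ref{apx}.

\begin{lemma}\label{lem:solver}
In $O(N\log^3n)$ time one can compute unit vectors $v_i\in\mathbb R^r$, with $r=O(\log n)$, whose Gram matrix $X$ has the following property with probability at least $1-\eps$: $\val(X)\ge\val(X^*)-\eps$ for every positive semidefinite $X^*$ with unit diagonal.
\end{lemma}

\paragraph{Algorithm \textsf{BestRule}.}
\begin{enumerate}
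\item Sample the pairs, and compute the vectors $v_i$ by Lemma~\ref{lem:solver}.
\item Put $z_+=\sum_{\sigma_e=1}w_ex_e^+$ and $z_-=\sum_{\sigma_e=-1}w_ex_e^+$. Choose the rule $F:\mathbb R^d\to\Delta_k$ in $\mathcal F$ that maximizes $L_F(z_+,z_-,h)$.
\item Draw a $d\times r$ standard Gaussian matrix $\Gamma$. Independently for each $i$, draw a label from the distribution $F(\Gamma v_i)$. Return the partition into label classes.
\end{enumerate}
Note that $(z_+,z_-,h)\in\mathcal T$. The total time is $O(m\log n+n\log^4n)$.

\section{Analysis}\label{sec:analysis}
We bound the outcome of the rounding, compare $\Lambda$ with $M$, and then prove the main theorem.

\begin{lemma}\label{lem:round}
Let $\nu=\sum_ew_ex_e^-$. For any rule $F$, the partition $\mathcal C$ produced in Step~3 satisfies
\[
\E[\widehat Q(\mathcal C)]\ge L_F(z_+,z_-,h)-\nu .
\]
\end{lemma}
\begin{proof}
Write $f=f_F$. Distinct vertices $i,j$ receive the same label with probability $f(x_{ij})$. By \eqref{eq:series}, $|f(x)-f(x^+)|\le x^-$. Hence
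\[
\E[\widehat Q(\mathcal C)]\ge\sum_e\sigma_ew_ef(x_e^+)-h-\nu .
\]
The function $f$ is convex on $[0,1]$. The positive pairs have total weight $1$, so they contribute at least $f(z_+)$. The negative pairs have total weight $1-h$, and $f(x)\le xf(1)+(1-x)f(0)$ on $[0,1]$. They therefore subtract at most $z_-f(1)+(1-h-z_-)f(0)$.
\end{proof}

\begin{lemma}\label{lem:alpha}
We have $\Lambda(\rho,z,h)\ge M(\rho)-z-h$. Consequently,
\[
\Psi(c,h)\ge c-\max_{c\le\rho\le1}\big(\rho-M(\rho)\big)\ge c-\alpha^* .
\]
\end{lemma}
\begin{proof}
With $f=f_F$, we can write
\[
L_F(\rho,z,h)=f(\rho)-f(0)-z\big(f(1)-f(0)\big)-h\big(1-f(0)\big).
\]
The factors multiplying $z$ and $h$ lie in $[0,1]$, which proves the first claim. If $\rho-z-h\ge c$, then $\rho\ge c$ and $M(\rho)-z-h\ge c-(\rho-M(\rho))$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $\eps_0>0$ there is a randomized $O(m\log n+n\log^4n)$-time algorithm whose output $\mathcal C$, on any weighted or unweighted graph, satisfies
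\[
\E[Q(\mathcal C)]\ \ge\ q\,\Psi(\OPT/q,\,H/q)-\eps_0q\ \ge\ \OPT-(\alpha^*+\eps_0)\,q .
\]
\end{theorem}
\begin{proof}
Run \textsf{BestRule}, and suppose that \eqref{eq:sample} and the conclusion of Lemma~\ref{lem:solver} hold. The matrix $X^*=(\delta_{ij})$ of an optimal partition has $\val(X^*)\ge c+h-\eps$. Thus
\[
\val(X)\ge c+h-2\eps\ge-1 .
\]
Since $\val(X)\le2-\nu/\eps$, we get $\nu\le3\eps$. Moreover,
\[
z_+-z_-\ge\sum_e\sigma_ew_ex_e-\nu\ge\val(X)\ge c+h-2\eps .
\]
As in the proof of Lemma~\ref{lem:cont}, the point $(z_+,z_-)$ is within distance $2\eps$ of a feasible point for $\Psi(c,h)$. Let $\omega$ be the modulus of continuity of $\Lambda$. Lemmas~\ref{lem:cont} and~\ref{lem:round} and \eqref{eq:sample} give
\[
\E[Q(\mathcal C)]/q\ge\Lambda(z_+,z_-,h)-5\eps\ge\Psi(c,h)-\omega(2\eps)-5\eps .
\]
Our two assumptions fail with probability at most $2\eps$, which costs at most a further $4\eps$. Choose $\eps$ with $\omega(2\eps)+9\eps\le\eps_0$. The second inequality is Lemma~\ref{lem:alpha}.
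\end{proof}

\begin{corollary}\label{cor:explicit}
For sufficiently small $\eps_0$, the output satisfies $\E[Q(\mathcal C)]>\OPT-0.3790\,q$. It also satisfies
\[
\E[Q(\mathcal C)]\ge\lambda\cdot\OPT-\kappa q-(2/3-\lambda)H
\]
for each pair $(\lambda,\kappa)$ in the following table.
\begin{center}
\begin{tabular}{cc|ccccc}
\toprule
$\lambda$&$\kappa$&$s$&$y$&$\psi(s)$&$s\psi'(y)$&$y\psi'(y)-\psi(y)$\\
\midrule
$2/3$&0.164&1&0.761&$2/3$&0.6676&0.1631\\
0.576&0.106&0.98&0.69&0.5722&0.5766&0.1055\\
0.458&0.056&0.9&0.58&0.4575&0.4589&0.0553\\
0.308&0.021&0.7&0.42&0.3064&0.3089&0.0205\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
The first claim holds because $\alpha^*<0.3790$. For the second, let $F$ be the Frieze--Jerrum rule with three labels, and let $F_s(u)=\E F(\sqrt s\,u+\sqrt{1-s}\,g)$ for a standard Gaussian vector $g$. Then $f_{F_s}(x)=P_3(sx)$, so
\[
L_{F_s}(\rho,z,h)=\psi(s\rho)-z\psi(s)-2h/3 .
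\]
Put $\kappa'=y\psi'(y)-\psi(y)$. The last three columns, evaluated from Fact~\ref{fact:three} to four decimals, show that $\psi(s)\le\lambda\le s\psi'(y)$ and $\kappa'<\kappa$. The tangent to the convex function $\psi$ at $y$ gives $\psi(s\rho)\ge\lambda\rho-\kappa'$. Hence $\Psi(c,h)\ge\lambda(c+h)-\kappa'-2h/3$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
The set $\mathcal F$ was obtained by compactness. For Corollary~\ref{cor:explicit}, it is enough to use the four rules $F_s$ and the Frieze--Jerrum rule with seven labels.
\end{remark}

\begin{remark}
Rounding by $k$ hyperplanes is a rule, so $M(\rho)\ge(1-\arccos(\rho)/\pi)^k-2^{-k}$ for all $k$. Since $c\ge\OPT$, Lemma~\ref{lem:alpha} shows that Theorem~\ref{thm:main} also contains the bound of \cite{KMM} for large $\OPT$, up to $\eps_0q$.
\end{remark}

\begin{remark}
We have $\alpha^*>0.31$. To see this, apply Borell's inequality~\cite{Bo} to each label, as is done for \textsc{MaxAgree} in \cite{GM}. It says that a $[0,1]$-valued function of mean $\mu=\Phi(-t)$ contributes at most $B(\mu)=\Pr[g>t,\,g'>t]$ to $f_F(0.8)$, where $g,g'$ are standard normals with correlation $0.8$. The derivative of $B(\mu)-\mu^2$ in $\mu$ is $2(\Phi(t)-\Phi(t/3))$. It is largest at $t=\frac32\sqrt{\ln3}$, where it is below $0.485$. Thus $B(\mu)-\mu^2\le0.485\mu$. Summing over the labels gives $M(0.8)\le0.485$.
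\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}
In this section, $O(\eps)$ hides absolute constants. We use the following standard observation (cf.~\cite{DD}). Give each part of a partition an independent uniform label from $\{1,\dots,k\}$, and merge parts with equal labels. Since $\sum_{i,j}q_{ij}=0$, the expected modularity is $(1-1/k)Q$. So with $k=\lceil1/\eps\rceil$, restricting to $k$ parts loses at most $\eps q$.

\subsection{From Discrete Functions to Rules}
Let $\Omega=\{\pm1\}^b$, and view a point of $\Omega^R$ as $R$ blocks of $b$ bits. A function $\varphi:\Omega^R\to\mathbb R^k$ has a Fourier expansion $\sum_S\hat\varphi(S)\chi_S$ over sets $S$ of bits. Let $\|S\|$ be the number of blocks that $S$ meets. Given $\eta\in(0,1)$ and $D$, define
\begin{gather*}
\tilde\varphi=\sum_S(1-\eta)^{|S|}\hat\varphi(S)\chi_S,\qquad
\mathcal S_x(\varphi)=\sum_Sx^{\|S\|}|\hat\varphi(S)|^2,\\
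\Inf_l(\varphi)=\sum_{|S|\le D,\ S\text{ meets block }l}|\hat\varphi(S)|^2 .
\end{gather*}
If $\varphi$ takes values in $\Delta_k$, then $\Inf_l(\varphi)\le1$ and $\sum_l\Inf_l(\varphi)\le D$.

An \textit{$x$-pair} $(a,a')$ is generated as follows. Choose $a$ uniformly. Copy each block to $a'$ with probability $x$, and otherwise draw it afresh. Then flip every bit of both points independently with probability $\eta/2$. For an $x$-pair, $\E\langle\varphi(a),\varphi(a')\rangle=\mathcal S_x(\tilde\varphi)$.

We need a form of the invariance principle of \cite{MOO} that is uniform in $b$, so we include the proof.

\begin{lemma}\label{lem:inv}
For all $k,\eta,\eps$ there are $D$ and $\tau>0$, independent of $b$ and $R$, with the following property. If $\varphi:\Omega^R\to\Delta_k$ has $\Inf_l(\varphi)\le\tau$ for all $l$, then some rule $F$ satisfies $|\mathcal S_x(\tilde\varphi)-f_F(x)|\le\eps$ for all $x\in[0,1]$.
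\end{lemma}
\begin{proof}
Let $\gamma=\eps/(8k+2)$, and choose $D$ with $(1-\eta)^D\le\gamma$. Let $p$ be the part of $\tilde\varphi$ with $|S|\le D$, so that $\|p-\tilde\varphi\|_2\le\gamma$. Each $\chi_S$ is a product of characters of single blocks. Replace every nonconstant character of every block by its own independent standard Gaussian. This turns $p$ into a multilinear polynomial $P$. Its $k$ coordinates sum to $1$, and $\E\langle P(g),P(g')\rangle=\mathcal S_x(p)$ at correlation $x$.

By smoothing, choose a function $\xi$ with bounded third derivative such that $|\xi(t)-(t^-)^2|\le\gamma^2$ for all $t$. Fix a coordinate $j$, and pass from $p_j$ to $P_j$ one block at a time. At block $l$ the polynomial changes from $U+W$ to $U+W'$. Here $U$ does not involve that block, $W$ is linear in its characters, and $W'$ is the same linear form in its Gaussians. Given the other blocks, $W$ and $W'$ have the same first two moments. By Taylor's theorem, the mean of $\xi$ changes by at most $\frac16\|\xi'''\|_\infty(\E|W|^3+\E|W'|^3)$.

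Both $W$ and $W'$ are multilinear of degree at most $D$ in independent signs and Gaussians, with second moment at most $\Inf_l(\varphi)$. By hypercontractivity, each third absolute moment is at most $3^D\Inf_l(\varphi)^{3/2}$. The total change is therefore at most $\|\xi'''\|_\infty3^DD\sqrt\tau$, which is at most $\gamma^2$ for small $\tau$. Since $\tilde\varphi_j\ge0$, we obtain
\[
\E(P_j^-)^2\le\E(p_j^-)^2+3\gamma^2\le4\gamma^2 .
\]
Set $F_j=P_j^+/\sum_iP_i^+$. Pointwise, $\sum_j|F_j-P_j|=2\sum_jP_j^-$, so $\|F-P\|_2\le4k\gamma$. The functions $F,P,p,\tilde\varphi$ all have $L^2$ norm at most $1$. Hence $|f_F(x)-\mathcal S_x(\tilde\varphi)|\le8k\gamma+2\gamma=\eps$.
\end{proof}

\subsection{Hardness}
A unique game consists of a bipartite graph on $U\cup W$ and a permutation $\theta_{uw}$ of $\{1,\dots,R\}$ for each edge $uw$. A labeling $\ell$ satisfies $uw$ if $\theta_{uw}(\ell(w))=\ell(u)$. The Unique Games Conjecture~\cite{Kh} states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to tell whether a $1-\zeta$ fraction of the edges can be satisfied or at most a $\zeta$ fraction. One may assume that all vertices of $W$ have the same degree~\cite{KR}. A proof of the conjecture has been announced~\cite{OA}; we keep it as a hypothesis.

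\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture. Let $c\ge0$ and $h>0$ satisfy $c+h\le1$, and let $\eps>0$. Among weighted graphs with $|H/q-h|\le\eps$, it is NP-hard to distinguish
\[
\OPT\ge(c-\eps)q\qquad\text{from}\qquad\OPT\le(\Psi(c,h)+\eps)q .
\]
In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves $\E[Q]\ge\OPT-\alpha q$ on all weighted graphs with a constant $\alpha<\alpha^*$.
\end{theorem}
\begin{proof}
It suffices to prove the claim with errors $O(\eps)$. Let $(\rho,z)$ attain $\Psi(c,h)$. By continuity, we may assume that $\rho,z,h,\eps$ are rational. Choose $b$ with $2^{-b}\le\eps$, and put $\eta=\eps/b$ and $k=\lceil1/\eps\rceil$. Take $D,\tau$ from Lemma~\ref{lem:inv}, and take $\zeta<\min\{\eps,\eps\tau^2/(4D)\}$.

\textit{Construction.}
Let $V_0=W\times\Omega^R$. Choose $u\in U$ with probability proportional to its degree, two independent random neighbors $w,w'$ of $u$, and an $x$-pair $(a,a')$. Let $\mathcal D_x$ be the distribution of
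\[
\big((w,a\circ\theta_{uw}),\,(w',a'\circ\theta_{uw'})\big),\qquad\text{where }(a\circ\theta)_l=a_{\theta(l)} .
\]
We regard $\mathcal D_x$ as a symmetric matrix. Its marginals are uniform.

Fix a prime $p\equiv1\pmod4$ with $1/(\sqrt p-1)\le\eps$ and $p-1\ge2/h$. Let $\Pi^+$ and $\Pi^-$ be the uniform distributions on pairs in $\mathbb Z_p^2$ whose difference is a nonzero square and a nonsquare, respectively. They describe the Paley graph and its complement, whose nontrivial normalized eigenvalues are $(-1\pm\sqrt p)/(p-1)$. On $V=V_0\times\mathbb Z_p$, with $n=|V|$, define
\[
B=\mathcal D_\rho\otimes\Pi^+-\big(z\mathcal D_1+(1-h-z)\mathcal D_0\big)\otimes\Pi^--\frac hnI,
\qquad A_{ij}=1+\frac nhB_{ij}.
\]
The three terms of $B$ have disjoint supports, and every row of $B$ sums to zero. The matrix $A$ has zero diagonal, and its other entries are at least $1-2/(h(p-1))\ge0$. So $A$ is a weighted graph in which all degrees equal $n$. It follows that $q_{ij}=B_{ij}/(hn)$, $q=1/(hn)$, and $H/q=h$. In particular,
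\[
Q(\mathcal C)/q=\sum_{i,j}B_{ij}\delta_{ij}.
\]

\textit{Completeness.}
Let $\ell$ satisfy a $1-\zeta$ fraction of the edges. Give the vertex $(w,a,t)$ the label $a_{\ell(w)}\in\Omega$. Under $\mathcal D_x$, the probability of equal labels is within $2\zeta+b\eta+2^{-b}$ of $x$. Hence $Q/q\ge\rho-z-h-O(\eps)\ge c-O(\eps)$.

\textit{Soundness.}
Consider a partition into at most $k$ parts. Let $\varphi_w(a)\in\Delta_k$ be the distribution of the label of $(w,a,t)$ for uniform $t$. Let $\varphi_u(a)$ be the average of $\varphi_w(a\circ\theta_{uw})$ over the neighbors $w$ of $u$. By the eigenvalue bound, replacing $\Pi^\pm$ by the uniform distribution on $\mathbb Z_p^2$ changes each agreement probability by at most $\eps$. Thus
\[
Q/q\le\E_u\big[\mathcal S_\rho(\tilde\varphi_u)-z\mathcal S_1(\tilde\varphi_u)-(1-h-z)\mathcal S_0(\tilde\varphi_u)-h\big]+2\eps .
\]
The bracket is always at most $1$. If all influences of $\varphi_u$ are at most $\tau$, Lemma~\ref{lem:inv} bounds it by $\Lambda(\rho,z,h)+2\eps=\Psi(c,h)+2\eps$.

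Suppose that the remaining vertices $u$ have probability at least $\eps$. Label each of them by a block $l$ with $\Inf_l(\varphi_u)>\tau$. By convexity, at least a $\tau/2$ fraction of its neighbors $w$ satisfy $\Inf_{\theta_{uw}^{-1}(l)}(\varphi_w)\ge\tau/2$. Each $w$ has at most $2D/\tau$ blocks of influence at least $\tau/2$; label it by a random one, if there is any. In expectation, this satisfies at least an $\eps\tau^2/(4D)>\zeta$ fraction of the edges. So if the game has value at most $\zeta$, then $\OPT/q\le\Psi(c,h)+O(\eps)$.

For the last claim, let $\rho$ attain $\alpha^*$, let $h$ be small, and put $c=\rho-h$. Then $\Psi(c,h)\le\Lambda(\rho,0,h)\le M(\rho)$, so $c-\Psi(c,h)\ge\alpha^*-h$. Since $|Q|\le q$, repeated runs of an algorithm with constant $\alpha<\alpha^*$ would distinguish the two cases.
\end{proof}

\subsection{Integrality Gap}
The relaxation requires every inner product to be nonnegative, so we cannot use the points of a sphere as their own vectors. We use sums of tensor squares instead.

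\begin{theorem}\label{thm:gap}
For every $\rho\in[0,1]$ and $\eps>0$, there is a simple unweighted graph with $\SDP\ge\rho-\eps$ and $\OPT\le M(\rho)+\eps$. The supremum of $\SDP-\OPT$ over simple unweighted graphs equals $\alpha^*$.
\end{theorem}
\begin{proof}
Again, errors $O(\eps)$ suffice. Put $\eta=\eps$ and $k=\lceil1/\eps\rceil$, and take $D,\tau$ from Lemma~\ref{lem:inv}. Choose $R\ge D/\tau$ and then $b\ge R/\eps^2$. A \textit{type} is an orbit of $\Omega^R$ under permutations of the blocks. Let $\omega_{ij}$ be the probability that a $\rho$-pair has types $(i,j)$.

Take $N$ copies of each type. Join distinct vertices of types $i$ and $j$ independently with probability $\omega_{ij}$, and let $N\to\infty$. For a vertex set $S$, write $S_i$ for its vertices of type $i$. By Hoeffding's inequality and a union bound, some outcome satisfies
\[
\sum_{u\in S,\,u'\in S'}A_{uu'}=\sum_{i,j}\omega_{ij}|S_i||S'_j|+o(N^2)\quad\text{for all }S,S'.
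\]
We use this graph.

A partition into $k$ parts gives a distribution of labels for each type. This defines a function $\varphi:\Omega^R\to\Delta_k$ that is invariant under permutations of the blocks, and the modularity is $\mathcal S_\rho(\tilde\varphi)-\mathcal S_0(\tilde\varphi)+o(1)$. All influences of $\varphi$ are equal, so each is at most $D/R\le\tau$. Lemma~\ref{lem:inv} gives $\OPT\le M(\rho)+O(\eps)$.

For the SDP solution, put
\[
y(a)=\frac1{b\sqrt R}\sum_{l=1}^Ra_l\otimes a_l,\qquad v(a)=\frac{y(a)}{|y(a)|}.
\]
These vectors depend only on the type of $a$, and we give each vertex the vector $v$ of its type. The solution is feasible because
\[
\langle y(a),y(a')\rangle=\frac1R\sum_{l,l'}\frac{\langle a_l,a'_{l'}\rangle^2}{b^2}\ge0 .
\]
This formula also gives $|y|\ge1$ and $\E|y|^2\le1+R/b$, whence $\E|y-v|^2\le R/b\le\eps^2$. For independent $a,a'$, the inner product above has mean $R/b$. For a $\rho$-pair, the terms with $l=l'$ and Jensen's inequality show that its mean is at least $\rho(1-\eta)^4$. Therefore $\SDP\ge\rho-O(\eps)$.

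It remains to bound the gap from above. Apply Lemma~\ref{lem:round} to an optimal SDP solution, using all off-diagonal pairs with weights $|q_{ij}|/q$ in place of the sample. Then $\nu=0$ and $z_+-z_--h=\SDP/q$. Lemma~\ref{lem:alpha} gives $\OPT\ge\SDP-\alpha^*q$.
\end{proof}

\section{Maximum Modularity Cut}\label{sec:cut}
\subsection{Algorithm}
The problem is to maximize $\frac12\sum_{i,j}q_{ij}y_iy_j$ over $y\in\{\pm1\}^n$. For a constant $\ell$, we solve its Lasserre relaxation of level $\ell+2$, to arbitrarily small error, in polynomial time. A solution provides consistent distributions on all sets of at most $\ell+2$ variables. After conditioning on at most $\ell$ variables, the covariance matrix $(C_{ij})$ is still positive semidefinite. We use the following consequence of the chain rule for entropy and Pinsker's inequality.

\begin{fact}[\cite{BRS,RT}]\label{fact:cond}
Choose $s\in\{0,\dots,\ell-1\}$ uniformly. Draw $s$ vertices independently from $\pi$, and condition on values drawn from their joint distribution. Then the objective value is preserved in expectation, and $\E\sum_{i,j}\pi_i\pi_j|C_{ij}|\le\sqrt{2/\ell}$.
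\end{fact}

The algorithm conditions in this way. Let $p_i$ be the resulting probability that $y_i=1$. Variables with $p_i\in\{0,1\}$ keep their values. For the others, it draws jointly Gaussian standard normals $g_i$ with correlations $C_{ij}/\sqrt{C_{ii}C_{jj}}$. It sets $\hat y_i=1$ if $g_i\le\Phi^{-1}(p_i)$, and $\hat y_i=-1$ otherwise.

\subsection{Analysis}
The rounding preserves the mean of each variable. Let $\hat C$ be the covariance matrix of $\hat y$, given the conditioning.

\begin{lemma}\label{lem:cut}
For all $i,j$, we have $|\hat C_{ij}|\le|C_{ij}|$ and $\frac12(C_{ij}-\hat C_{ij})<0.1228$.
\end{lemma}
\begin{proof}
We may assume that $0<p_i\le p_j<1$. Let $r=C_{ij}/\sqrt{C_{ii}C_{jj}}$. The Hermite expansion and the Cauchy--Schwarz inequality give $|\hat C_{ij}|\le|r|\sqrt{C_{ii}C_{jj}}=|C_{ij}|$. This also settles the second claim when $r\le0$. If $r=1$, then $p_i=p_j$ and $\hat C_{ij}=C_{ij}$. So let $0<r<1$, and write the two thresholds as $v-u$ and $v+u$ with $u\ge0$.

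Comparing the Gaussian measure of a square with that of its inscribed disc gives
\begin{equation}\label{eq:disc}
4\Phi(t)\Phi(-t)\le e^{-t^2/2}.
\end{equation}
Hence $C_{ij}\le re^{-(u^2+v^2)/2}$.

Next we bound $u$. The pair $(y_i,y_j)$ has a genuine joint distribution, so $C_{ij}\le4p_i(1-p_j)$. Equivalently,
\[
\ln\frac{p_j}{1-p_j}-\ln\frac{p_i}{1-p_i}\le2\ln\frac1r .
\]
By \eqref{eq:disc}, the derivative of $\ln(\Phi(t)/\Phi(-t))$ is at least $\sqrt{8/\pi}$. Therefore
\begin{equation}\label{eq:u}
u^2\le\frac\pi8\ln^2r\le\frac\pi8\cdot\frac{(1-r)^2}{r}.
\end{equation}

The derivative of the bivariate normal distribution function in the correlation is the bivariate density. Together with $e^{-x}\ge1-x$, this gives
\begin{align*}
\frac{\hat C_{ij}}2&=\frac1\pi\int_0^r\exp\Big(-\frac{u^2}{1-s}-\frac{v^2}{1+s}\Big)\frac{ds}{\sqrt{1-s^2}}\\
&\ge\frac{e^{-(u^2+v^2)/2}}{\pi}\left(\arcsin r-\frac{u^2}2\int_0^r\frac{\sqrt{1-s^2}}{(1-s)^2}\,ds-\frac{v^2}2\int_0^r\frac{\sqrt{1-s^2}}{(1+s)^2}\,ds\right).
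\end{align*}
The last two integrals are at most $r/(1-r)$ and $2-\pi/2$, respectively. Put $\beta=2/\pi-1/2$. Using \eqref{eq:u}, we obtain
\[
\frac{C_{ij}-\hat C_{ij}}2\le e^{-(u^2+v^2)/2}\left(\frac r2-\frac{\arcsin r}\pi+\frac{1-r}{16}+\frac{\beta v^2}2\right).
\]
The sum of the first three terms in parentheses is concave in $r$. It is largest when $\sqrt{1-r^2}=16/(7\pi)$, where it is below $0.122$. Thus the right-hand side is at most
\[
\max_{x\ge0}e^{-x}(0.122+\beta x)=\beta e^{0.122/\beta-1}<0.1228 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cut}
The maximum modularity cut problem has a randomized polynomial-time algorithm whose expected additive error is at most $0.123$.
\end{theorem}
\begin{proof}
Since the means are preserved, the value of the conditioned solution exceeds the expected modularity of $\hat y$ by $\frac12\sum_{i,j}q_{ij}(C_{ij}-\hat C_{ij})$. The numbers $q_{ij}+\pi_i\pi_j$ form a probability distribution. By Lemma~\ref{lem:cut}, the loss is therefore at most
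\[
0.1228+\sum_{i,j}\pi_i\pi_j|C_{ij}| .
\]
Take expectations, and apply Fact~\ref{fact:cond} with a large constant $\ell$.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have characterized the best guarantee for weighted modularity maximization relative to $q$, under the Unique Games Conjecture, and attained it in near-linear time. We have also determined the additive integrality gap of the standard SDP and lowered the error for two parts to $0.123$.

Two questions remain. The first is the value of $\alpha^*$, which lies between $0.31$ and $0.3790$. Is it attained by the Frieze--Jerrum rule with seven labels? Such rules do not maximize Gaussian noise stability among balanced partitions when the number of labels is very large~\cite{Lu}, but we know of no better rule in the range that matters here. The second is whether a stronger relaxation can use the product form of the null model, as in Section~\ref{sec:cut}, to bring the absolute error below $\alpha^*$. Theorem~\ref{thm:hard} does not exclude this.

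\appendix
\section{Proof of Lemma~\ref{lem:solver}}\label{apx}
Put $\mu_i=\frac12\sum_{e\ni i}w_e$. Vertices with $\mu_i=0$ receive arbitrary unit vectors and are ignored below. Let $\bar\mu=\sum_i\mu_i\le2$ and $K=1+1/\eps$. For any positive semidefinite $X$, define
\[
\val'(X)=\val(X)-2K\sum_i\mu_i|x_{ii}-1| .
\]
Normalize the vectors of $X$ to unit length, replacing zero vectors arbitrarily. This changes $x_{ij}$ by at most $|1-\sqrt{x_{ii}x_{jj}}|\le|x_{ii}-1|+|x_{jj}-1|$. So the normalized matrix has $\val$ at least $\val'(X)$, and it suffices to find vectors with $\val'(X)\ge\val(X^*)-\eps$.

The function $\val'$ is a minimum of affine functions $\langle C,X\rangle+\beta$. Each matrix $C$ is symmetric, is supported on the diagonal and the sampled pairs, and satisfies $\sum_j|C_{ij}|\le3K\mu_i$. A minimizing affine function can be read from the signs of $x_e$ and $x_{ii}-1$.

Let $\Theta=\operatorname{diag}(\mu)^{-1/2}$. The matrix $Z=\Theta C\Theta/(3K)$ has spectral norm at most $1$. For a positive semidefinite $Y$ of trace $1$, put $X(Y)=\bar\mu\,\Theta Y\Theta$. Then $\langle C,X(Y)\rangle=3K\bar\mu\langle Z,Y\rangle$. Every $X^*$ as in the lemma equals $X(Y^*)$ for some such $Y^*$.

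Let $\theta=\sqrt{(\ln n)/T}\le1$. For $t=1,\dots,T$, define
\[
S_t=\frac\theta2\sum_{s<t}Z_s,\qquad Y_t=\frac{e^{2S_t}}{\operatorname{tr}e^{2S_t}} .
\]
As explained below, we compute vectors whose Gram matrix $X_t$ satisfies
\begin{equation}\label{eq:sketch}
|\langle C,X_t-X(Y_t)\rangle|\le\eps/2\quad\text{for all the matrices }C.
\end{equation}
Let $Z_t$ come from an affine function that attains $\val'(X_t)$. The regret bound for matrix multiplicative weights~\cite{AK} states that, for any sequence of symmetric matrices $Z_t$ of norm at most $1$,
\[
\frac1T\sum_t\langle Z_t,Y^*-Y_t\rangle\le\theta+\frac{\ln n}{\theta T}=2\theta .
\]
Each of the affine functions is at least $\val'(X^*)=\val(X^*)$ at $X^*$. Hence
\[
\frac1T\sum_t\val'(X_t)\ge\val(X^*)-\eps/2-12K\theta .
\]
Some $T=O(\log n)$ makes $12K\theta\le\eps/2$. We return the normalized vectors of the iterate with the largest value of $\val'$.

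It remains to achieve \eqref{eq:sketch}. Let $\gamma$ be a small constant multiple of $\eps/K$. Since $\|S_t\|=O(\log n)$, a Taylor polynomial $p$ of degree $O(\log n)$ approximates the exponential within a factor $1\pm\gamma$ on the spectrum of $S_t$. Then $Y'=p(S_t)^2/\operatorname{tr}p(S_t)^2$ is within $O(\gamma)$ of $Y_t$ in trace norm. Replacing $Y_t$ by $Y'$ changes $\langle C,X(\cdot)\rangle$ by $O(K\gamma)$.

Multiply $p(S_t)$ by a fresh $n\times r$ matrix of independent $\mathcal N(0,1/r)$ entries, where $r=O(\log n)$. By the Johnson--Lindenstrauss lemma, with probability at least $1-\eps/T$ the inner product of any two rows, equal or not, changes by at most $\gamma$ times the product of their lengths. Scale the projected rows by a common factor so that their squared lengths sum to $1$, and then multiply row $i$ by $\sqrt{\bar\mu/\mu_i}$. Let $X_t$ be their Gram matrix, and let $X'=X(Y')$.

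The $(i,j)$ entries of $X_t$ and $X'$ differ by $O(\gamma)(x'_{ii}+x'_{jj})$. Since $\sum_i\mu_ix'_{ii}=\bar\mu$, we get $|\langle C,X_t-X'\rangle|=O(K\gamma)$. This proves \eqref{eq:sketch}. Each iteration uses $O(\log^2n)$ products of a vector with a matrix that has $O(N)$ nonzero entries, so the total time is $O(N\log^3n)$. \qed

\end{document}
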